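\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\op}{_{\rm op}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GS}{GS}

\title{Sequential projection: residual tests along predicted random effects
without Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative residual tests for linear mixed models order the observations by
a fitted prediction. A prediction that contains random effects uses the same
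errors as the residuals, and the available calibration for general nested
and crossed designs then assumes Gaussian errors. We modify the process.
The data are revealed in stages, predictions use the revealed observations,
and residuals use all unrevealed ones. The sum over the stages is a
martingale in the errors, for every design and every prediction method.
On a fixed finite grid, and for independent errors with a common variance
and bounded fourth moments, the standardised process is normal up to an
explicit error. This error vanishes when the residual dimension grows and no
observation dominates. Groups may stay small and predictions need not
converge. A second version allows an unknown, uniformly well-conditioned
covariance within independent units, under a condition on leverage-adjusted
coefficients and prediction errors. It needs neither balance nor repeated
profiles. With $K$ stages and a common variance, the test keeps the fraction
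$K/(K+1)$ of the information of an oracle with diffuse, nondegenerate
weights, provided that these weights are estimated consistently. In designs
of low leverage it keeps the same fraction of the Gaussian information about
a random effect with many small omitted components, whereas a single sample
split keeps at most one half. In a class of sparse crossed designs with
bounded groups it detects an interaction at the root-$n$ rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reaction times, costs and concentrations are often skewed, and their
variability often differs between subjects. An analyst who checks a mixed
model for a missing trend or random slope does not want these features to
decide the outcome. They can do so when residuals are accumulated along
predicted random effects. The position of an observation in the ordering
then depends on its own error. In small groups this dependence can move the
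whole path although the mean is correct.

Cumulative residuals were developed for regression by \citet{Lin02}, among
others, and for mixed models by \citet{Pan05} and \citet{PKB23}.
\citet{Pet26a} treats nested and crossed factors by projecting the residuals
off all fixed and random design columns. His results allow non-Gaussian
errors along the fixed prediction. They allow an unknown covariance along
that ordering when the design consists of complete repeated profiles.
Orderings with random effects require Gaussian errors, as does the exact
test of \citet{Pet26b}. The discussion in \citet{Pet26a} points to two
gaps: orderings with crossed random slopes under non-Gaussian errors, and
dependence within units in crossed designs without such profiles.

One remedy is to learn the ordering on one part of the data and test on the
other \citep{Jankova20}. Every observation used for learning is then lost
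for testing. Repeated splitting can recover power, but its calibration by
subsampling \citep{GuoShah25} is formulated for identically distributed
observations. Updating the prediction over disjoint batches does not help in
a sparse design either: all effects must be projected out of each batch
again, and a batch may have no residual left.

We use nested sets in place of disjoint batches. At each stage the residuals
come from \emph{all} observations that have not yet been revealed, and we
spend only the part of their residual space that the next stage would lose.
The stages share errors, so their statistics need not be martingale
differences. Their sum becomes a martingale when it is rearranged by
observation. This gives the following results for a fixed finite grid of
thresholds.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Common variance} (Section~\ref{sec:common}). For independent
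errors with bounded fourth moments, the distance from the standard normal
law is bounded in terms of the residual dimension and the largest
coefficient. The constant depends on neither the design nor the prediction
method. With a simple safeguard, growth of the residual dimension is the only
condition on the design (Theorem~\ref{thm:common}).
\item \emph{Unknown covariance within units} (Section~\ref{sec:units}).
A recursive standardisation gives an asymptotically exact test for
independent units with well-conditioned covariances and bounded fourth
moments. The product of the leverage-adjusted coefficients and the
prediction errors must be small (Theorem~\ref{thm:units}).
\item \emph{Detection} (Section~\ref{sec:power}). Assume a common variance.
With stages drawn by volume sampling and diffuse weights, the drift is an
explicit combination of the drifts of all single splits
(Theorem~\ref{thm:volume}). Against an omitted random effect with many small
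components in a design of low leverage, the efficiency is $K/(K+1)$, and no
single split exceeds $1/2$ (Theorem~\ref{thm:omitted}). Root-$n$ detection
persists in a class of sparse crossed designs in which no group grows
(Proposition~\ref{prop:sparse}).
\end{enumerate}

Several ingredients are known. The residuals are recursive residuals
\citep{BDE75} taken backwards; with one grouping factor they are the forward
orthogonal deviations that \citet{AB95} pair with past instruments.
Standardising each stage before combining is familiar from adaptive trials
\citep{CHW99} and online estimation \citep{LvdL16}. \citet{KimRamdas24}
quantify the loss from one split for quadratic statistics, and \citet{CR25}
use a martingale in place of a split in two-sample testing. Our covariance
estimate is of the leave-out type of \citet{KSS20} and \citet{Jochmans22};
see \citet{Kolesar26} for clusters. That work, like the sign-flip tests of
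\citet{Halk26} for crossed designs, concerns contrasts fixed by the design.
Our contribution is the calibration of overlapping stages with learned
contrasts, and the analysis of their power. Proofs are in the appendix.

\section{Model, processes and tests}\label{sec:model}

\subsection{The model}
Let $X$ and $Z$ be the fixed and random-effect designs for $n$ observations.
The \emph{fitted span} is $L=\col[X,Z]$. The factors may be nested or
crossed and may carry random slopes. We condition on the design and on the
random effects, so the null hypothesis is
\[
 H_0:\quad y=\mu+u,\qquad \mu\in L\ \text{fixed},\qquad \E u=0 .
\]
The observations are partitioned into \emph{units} $g$, and a subscript $g$
selects the rows of a unit. We use two error conditions, each with a
constant $\kappa\ge1$ and an unknown $\sigma>0$.
\begin{description}[font=\normalfont,nosep]
\item[(E1)] The $n$ errors are independent, with $\E u_i^2=\sigma^2$ and
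$\E u_i^4\le\kappa\sigma^4$.
\item[(E2)] The vectors $u_g$ are independent, and
$\E(a\tp u_g)^2\ge\sigma^2/\kappa$ and $\E(a\tp u_g)^4\le\kappa\sigma^4$ for
every $g$ and every $a$ of length one.
\end{description}
The error laws may differ between observations or units. We write $\Omega$
for the block-diagonal covariance of $u$. The norm $\|\cdot\|$ is Euclidean
for vectors and Frobenius for matrices.

\subsection{The sequential process}
For a set $A$ of observations, let $R_A$ be the orthogonal projection onto
\[
 \{v\in\R^n:\ v\perp L,\ v_i=0\text{ for }i\notin A\}.
\]
Thus $R_Ay$ is the least-squares residual of the observations in $A$, padded
with zeros. For the whole sample we write $R$, with $r=\rank R$ and
$\widetilde\sigma^2=\|Ry\|^2/r$.

Divide the units, independently of the responses, into a \emph{pilot} $B_0$
and \emph{stages} $B_1,\dots,B_K$. At stage $k$ the unrevealed set is
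$A_k=B_k\cup\dots\cup B_K$. Put
\[
 R_k=R_{A_k},\qquad R_{K+1}=0,\qquad P_k=R_k-R_{k+1}\qquad(k=0,\dots,K).
\]
The ranges of the $R_k$ decrease. Hence the $P_k$ are orthogonal projections
with mutually orthogonal ranges, and they sum to $R$. The vector $P_ky$ may
involve every observation in $A_k$.

Let $\mathcal F_k$ be generated by the partition, any external randomisation
and the responses outside $A_k$. A \emph{rule} supplies an
$\mathcal F_k$-measurable $n\times J$ weight matrix $F_k$ for each $k\ge1$.
In the main example the mixed model is fitted to the revealed data and gives
predictions $\widehat y_k\in\R^n$, including any chosen random effects.
Column $j$ of $F_k$ has the entries $1\{\widehat y_{k,i}\le t_j\}$, or
smooth versions of them. The sequential process on the grid
$t_1<\dots<t_J$ is
\[
 n^{-1/2}\sum_{k=1}^KF_k\tp P_ky .
\]
With an empty pilot and weights $F$ that never change, this is
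$n^{-1/2}F\tp Ry$, the projected process of \citet{Pet26a}. A rule may also
choose its thresholds, scales and ordering from the revealed data.

\subsection{Statistics and tests}
Assume $\rank P_k\ge J$ for $k\ge1$. Let $\GS$ denote Gram--Schmidt
orthonormalisation of the columns, and set
\[
 D_k=\GS(P_kF_k),\qquad S_k=D_k\tp y .
\]
If the columns are dependent, complete $D_k$ by $\mathcal F_k$-measurable
orthonormal vectors in the range of $P_k$. For increasing thresholds this
step is a grid version of the innovation transform \citep{STZ98}. Fix
$\omega_k>0$ with $\sum_k\omega_k^2=1$, by default $\omega_k=K^{-1/2}$, and
define
\begin{equation}\label{eq:T}
 C=\sum_{k=1}^K\omega_kD_k,\qquad T=C\tp y/\widetilde\sigma ,
\end{equation}
with $T=0$ if $\widetilde\sigma=0$. Note that $C\tp C=I_J$ in every sample.

We plot the partial sums of $T$ against those of $N\sim N(0,I_J)$. The
Kolmogorov--Smirnov and root Cram\'er--von Mises statistics of this path are
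norms of $T$, so their acceptance regions are convex. With critical values
taken from $N$, the level therefore differs from $\alpha$ by at most
\[
 \Delta(T)=\sup_{\mathcal C\text{ convex, Borel}}
 |\Pr(T\in\mathcal C)-\Pr(N\in\mathcal C)| .
\]
Algorithm~\ref{alg:test} collects the steps. The case $K=1$ is ordinary
sample splitting.

\begin{algorithm}[t]
\caption{The sequential test}\label{alg:test}
\begin{algorithmic}[1]
\State Choose the pilot and the stages without using the responses.
\State For $k=1,\dots,K$, fit the model to the observations outside $A_k$
and compute $F_k$, $D_k$ and $S_k$.
\State Combine the stages by \eqref{eq:T} under a common variance, or by
\eqref{eq:Tu} when the covariance within units is unknown.
\State Compare the path of partial sums with paths from standard normal
vectors.
\end{algorithmic}
\end{algorithm}

\section{Learned orderings under a common variance}\label{sec:common}

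\begin{lemma}[Rearrangement by unit]\label{lem:mart}
Let $y-u$ be fixed and let the $u_g$ be independent, centred and square
integrable. Let $H_k$ be bounded $\mathcal F_k$-measurable matrices with
$R_kH_k=H_k$, and put $H=\sum_{k=1}^KH_k$. Then $H\tp\mu=0$ for all
$\mu\in L$. If the units are listed stage by stage, the terms $H_g\tp u_g$
are martingale differences whose conditional covariances sum to
$H\tp\Omega H$.
\end{lemma}

Indeed, the columns of $H_k$ are orthogonal to $L$ and vanish outside $A_k$.
For a unit $g$ in $B_l$ we thus have $H_g=\sum_{k\le l}H_{k,g}$, which is
$\mathcal F_l$-measurable. Given $\mathcal F_l$ and the earlier units of
$B_l$, the term $H_g\tp u_g$ has mean zero and covariance
$H_g\tp\Omega_{gg}H_g$. In words, the coefficient of an error may be revised
many times, but it is final before that error is seen.

\begin{theorem}[Calibration for every design and rule]\label{thm:common}
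Assume $H_0$ and \textup{(E1)}. Write $C_i$ for row $i$ of $C$.
\begin{enumerate}[label=(\roman*),nosep]
\item If the errors are Gaussian, $T$ has exactly the law of the first $J$
coordinates of a uniform point on the sphere of radius $\sqrt r$ in $\R^r$.
\item There is a constant $c$, depending only on $J$ and $\kappa$, such that
\[
 \Delta(T)\le c\Bigl\{\bigl(\E\max_i\|C_i\|\bigr)^{1/4}+r^{-1/4}\Bigr\}.
\]
\item Suppose that each $D_k$ with a row longer than $\tau$ is replaced by a
uniformly random orthonormal $J$-frame in the range of $P_k$. Then (i) and
(ii) still hold and, with $s=\min_{k\ge1}\rank P_k$,
\[
 \E\max_i\|C_i\|\le\sqrt K\,\bigl[\tau+\{J(J+2)/s\}^{1/4}\bigr].
\]
\end{enumerate}
\end{theorem}

Revealing one observation lowers the residual rank by at most one. With
single observations as units, every design therefore has a partition with
$s\ge\lfloor r/(K+1)\rfloor$. For fixed $J$ and $K$ and $\tau\to0$, part
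(iii) then gives an asymptotically exact test as $r\to\infty$, uniformly over
designs, random effects, rules and error laws satisfying (E1). The safeguard
gives up a stage whose contrast rests on a few errors.

Crossed random slopes in the ordering and indicator weights are both
covered. Nothing is assumed about convergence of the fit or of a covariance
kernel, and the groups may be of any size.

\section{Unknown covariance within units}\label{sec:units}

Under (E2) the stages are correlated, because they use the same errors. Let
$G$ be the $KJ\times KJ$ matrix with blocks $G_{lk}=D_l\tp\Omega D_k$. It is
unknown, and it is random through the rule.

\paragraph{Estimating the covariance.}
Let $v_k\in\R^n$ be any $\mathcal F_k$-measurable prediction of $\mu$; the
choice $v_k=0$ is allowed. Write $R_{k,gg}$ for the diagonal block of $R_k$
at unit $g$, and $^+$ for the Moore--Penrose inverse. For $l\le k$ put
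\begin{equation}\label{eq:Ghat}
 \widehat G_{lk}=\sum_{g\subseteq A_k}
 D_{l,g}\tp(y-v_k)_g\,(R_ky)_g\tp R_{k,gg}^+D_{k,g}.
\end{equation}
Symmetrise the diagonal blocks and set $\widehat G_{kl}=\widehat G_{lk}\tp$.
Under $H_0$ this estimate is unbiased for $G_{lk}$ given $\mathcal F_k$, in
every design. It uses the residuals of the later of the two stages, from
which neither $D_l$ nor $D_k$ was learned.

\paragraph{Standardising forwards.}
Dividing the final sum by its estimated standard deviation would rescale
early errors by a factor that depends on them. Lemma~\ref{lem:mart} would no
longer apply. We instead scale each new stage so that the covariance of the
running sum increases by exactly $\omega_k^2I$. For positive definite $G$
define recursively
\begin{equation}\label{eq:Lambda}
 \Psi_k=\sum_{l<k}G_{kl}\Lambda_l,\qquad
 \Lambda_k=G_{kk}^{-1/2}\bigl(\omega_k^2I+\Psi_k\tp G_{kk}^{-1}\Psi_k\bigr)^{1/2}
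 -G_{kk}^{-1}\Psi_k .
\end{equation}
The statistic is
\begin{equation}\label{eq:Tu}
 T^{\rm u}=\sum_{k=1}^K\Lambda_k(\widehat G)\tp S_k ,
\end{equation}
with $T^{\rm u}=0$ if $\widehat G$ is not positive definite.

Let $Q_g$ project onto the column space of $R_{gg}$. The accuracy of the test
depends on the leverage-adjusted coefficients and the prediction errors,
\[
 \upsilon_k=\max_{g\subseteq A_k}\|R_{k,gg}^+D_{k,g}\|,\qquad
 M_k=\sigma^{-1}\max_{g\subseteq A_k}\|Q_g(\mu-v_k)_g\| ,
\]
through $\eta=\E\min\{1,\max_k(1+M_k)\upsilon_k\}$.

\begin{theorem}[Calibration under dependence within units]\label{thm:units}
Fix $J$, $K$, $\omega$ and $\kappa$.
\begin{enumerate}[label=(\roman*),nosep]
\item Under $H_0$ and \textup{(E2)}, $\Delta(T^{\rm u})\le c\,\eta^{1/4}$ for
every design, partition and rule. The constant $c$ depends only on $J$, $K$,
$\omega$ and $\kappa$.
\item Let $y=\mu+\delta+u$ with $\mu\in L$, fixed $\delta$ and
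$\|\delta\|/\sigma$ bounded. Under \textup{(E1)}, if $r\to\infty$ and
$\eta\to0$, then $T^{\rm u}-T\to_p0$.
\end{enumerate}
\end{theorem}

By (ii), protection against an unknown covariance costs no local power when
the variance is in fact common.

\subsection{Two settings in which the condition holds}
In both settings let the weights be bounded and nondegenerate, in the sense
that $F_k\tp P_kF_k\succeq c_0nI$ with probability tending to one, for some
$c_0>0$.

First let the units have bounded size. Suppose that the $R_k$ have bounded
absolute row sums and that the nonzero eigenvalues of the $R_{k,gg}$ are
bounded away from zero. Then $\upsilon_k=O_p(n^{-1/2})$. With $v_k=0$ we get
$\eta\to0$ as soon as $\max_i|\mu_i|/\sigma=o(\sqrt n)$. The groups need not
grow.

Second, let each of $m_1$ subjects meet each of $m_2$ items once, with
subject and item intercepts. Take the subjects as units, and give the pilot
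and each stage a fixed positive share of them. The absolute row sums of $R_k$
are at most four and $\|R_{k,gg}^+\|\op\le2$, so
$\upsilon_k=O_p(m_1^{-1/2})$. Let $v_k$ consist of the item means over the
revealed subjects. Since $Q_g$ removes the subject intercept,
$M_k^2=O_p(m_2/m_1)$. Hence $\eta\to0$ if $m_2=o(m_1^2)$. This permits an
ordering by predicted item effects together with serial dependence within
subjects.

\paragraph{What a rejection means.}
Any dependence within a unit that satisfies (E2) belongs to the null
hypothesis. With subjects of bounded size as units, this includes an omitted
subject slope with bounded covariates and fourth moments. To look for such a
slope, the units should be items or single observations.

\section{What the tests detect}\label{sec:power}

In this section $y=\mu+\delta+u$, the errors satisfy (E1), the units are
single observations, and $J$, $K$ and $\sigma$ are fixed. The departure
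$\delta$ is independent of the errors and of the partition. We call
$\theta=C\tp\delta/\sigma$ the \emph{drift}. If $r\to\infty$,
$\|\delta\|^2=o_p(r)$ and $\max_i\|C_i\|\to_p0$, the proof of
Theorem~\ref{thm:common} gives
\begin{equation}\label{eq:drift}
 \widetilde\sigma/\sigma\to_p1,\qquad
 (\widetilde\sigma/\sigma)T-\theta\to_dN(0,I_J).
\end{equation}
By \emph{efficiency} we mean a ratio of squared lengths of limiting drifts.

\subsection{Stages from volume sampling}
In a sparse design, revealing observations uniformly at random can use up
some residual directions much faster than others. We use instead the reverse
volume sampling of \citet{DW18}, which is the algorithm of \citet{HKPV06} for
the determinantal process with kernel $R$. Start from $R^{(0)}=R$. At step
$i=1,\dots,r$ reveal observation $j$ with probability
$R^{(i-1)}_{jj}/(r-i+1)$. The projection for the unrevealed set becomes
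\[
 R^{(i)}=R^{(i-1)}-q_iq_i\tp,\qquad
 q_i=R^{(i-1)}e_j\big/\bigl(R^{(i-1)}_{jj}\bigr)^{1/2},
\]
where $e_j$ is a coordinate vector. In every design,
\begin{equation}\label{eq:iso}
 \E(q_iq_i\tp\mid\text{earlier steps})=R^{(i-1)}/(r-i+1).
\end{equation}
Let $i_k=\lfloor kr/(K+1)\rfloor$, and let $A_k$ be the set that is
unrevealed after $i_k$ steps, for $k\le K$.

A single split at stage $k$ would keep the weights $F_k$ and use all
remaining residuals. Its contrast is $E_k=\GS(R_kF_k)$ and its drift is
$\theta_k=E_k\tp\delta/\sigma$.

\begin{theorem}[Drift under volume sampling]\label{thm:volume}
Let $r\to\infty$, and let $\delta$ be fixed with $\|\delta\|$ bounded.
Suppose that $F_k$ uses the sampling order only through its first $i_k$
steps.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that each $R_kF_k$ has full column rank with probability
tending to one, and that $\max_{i_k<i\le i_{k+1}}\|q_i\tp E_k\|\to_p0$ for
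$k<K$. Then
\[
 \theta=\sum_{k=1}^K\frac{\omega_k\,\theta_k}{\sqrt{K+1-k}}+o_p(1).
\]
\item Let $F^0$ be a fixed matrix of oracle weights, which may depend on
$\mu$, with $(F^0)\tp RF^0\succeq c_0nI$ for some $c_0>0$. Put
$E^0=\GS(RF^0)$. Suppose that $\|F_k-F^0\|=o_p(\sqrt n)$ for each $k$ and
$\max_{i\le i_K}\|q_i\tp E^0\|\to_p0$. With equal weights $\omega_k$,
\[
 \theta=\{K/(K+1)\}^{1/2}\,(E^0)\tp\delta/\sigma+o_p(1).
\]
\end{enumerate}
\end{theorem}

The conditions on the $q_i$ ask that no single step removes a nonvanishing
share of a contrast. They do not require small leverage. For smooth weights
at fixed thresholds and scales, the convergence of $F_k$ in (ii) follows from
mean-square consistency of the predictions, at any rate.

Part (i) also applies when the predictions do not converge. Take $J=1$ and
suppose that $\theta_k\{1-k/(K+1)\}^{-1/2}\to_p\ell_k\ge0$. The numbers
$\ell_k$ form a \emph{learning curve}. A single split has squared drift
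$\{1-k/(K+1)\}\ell_k^2$, the area of a rectangle. Weights
$\omega_k\propto\ell_k>0$ give $\sum_k\ell_k^2/(K+1)$, the area under the
squared curve. Equal weights already match or beat every one of the $K$
splits if $\ell_k$ is nondecreasing and $\ell_k/k$ is nonincreasing, because
then
\[
 \frac{\sum_l\ell_l}{\sqrt{K(K+1)}}
 \ge\frac{\ell_k\{K+(K+1-k)\}}{2\sqrt{K(K+1)}}
 \ge\ell_k\Bigl(1-\frac k{K+1}\Bigr)^{1/2}\qquad\text{for every }k .
\]

\subsection{An omitted random effect}
Let $\delta\sim N(0,\sigma^2\Gamma)$ with $\col\Gamma\perp L$. For an omitted
random slope with design $Z_0$, the relevant matrix $\Gamma$ is proportional
to $RZ_0Z_0\tp R$; the test below ignores the component in $L$. Take $J=1$
and
\begin{equation}\label{eq:slope}
 F_k=\Gamma R_{A_k^c}\,y,\qquad \omega_k^2=\frac{2k}{K(K+1)} .
\end{equation}
The weights are a first-order prediction of the omitted effect. They require
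$\Gamma$ only up to a positive factor. Write $\Phi$ for the standard normal
distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}[Efficiency against an omitted random effect]
\label{thm:omitted}
Let $h$ be the largest diagonal entry of the projection onto $L+\col\Gamma$.
Suppose that $n\to\infty$, $h\log n\to0$, $\|\Gamma\|\op\to0$ and
$\|\Gamma\|^2\to2\vartheta^2$ with $0<\vartheta<\infty$. Assign the
observations independently and uniformly to $B_0,\dots,B_K$.
\begin{enumerate}[label=(\roman*),nosep]
\item Under \textup{(E1)}, the test that uses \eqref{eq:slope} and rejects
for $T>z_\alpha$ has limiting level $\alpha$ and limiting power
$\Phi(\vartheta\sqrt{K/(K+1)}-z_\alpha)$.
\item Under Gaussian errors, no test of limiting level $\alpha$ has limiting
power above $\Phi(\vartheta-z_\alpha)$, even if $\mu$ and $\sigma$ are known.
\item Under Gaussian errors, let $A$ be any set chosen independently of the
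data. Let $d$ be a vector of length one in the range of $R_A$, computed in
any way from the responses outside $A$. The test that rejects for
$d\tp y>\sigma z_\alpha$ has limiting power at most
$\Phi(\vartheta/\sqrt2-z_\alpha)$.
\end{enumerate}
\end{theorem}

Thus the sequential test comes arbitrarily close to the Gaussian optimum as
$K$ increases, while no choice of a single split and a learner has efficiency
above $1/2$.

\subsection{Sparse crossed designs}
Finally we consider the non-additivity of \citet{Tukey49} for subjects $s$
and items $i$,
\[
 y_{si}=\beta_0+a_s+b_i+\gamma_na_sb_i+u_{si},
\]
when the fitted model has subject and item intercepts. The $a_s$ and the
$b_i$ are two samples from fixed centred laws with positive variances and
finite fourth moments, independent of each other and of the errors. Let
$\bar y_s$ and $\bar y_i$ be the means of the revealed responses of a subject
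and of an item. We use the weight $\bar y_s\bar y_i$. Up to a vector in $L$,
it is half the square of the ordering value $\bar y_s+\bar y_i$.

\begin{proposition}[Root-$n$ detection with bounded groups]\label{prop:sparse}
Suppose that each subject--item pair occurs at most once, that no two
subjects share two items, and that the group sizes are positive and bounded.
Let $n\to\infty$ with $n\ge(2+c_0)m$, where $m$ counts subjects and items and
$c_0>0$. Choose a pilot of at most $m$ observations that meets every subject
and item, and stages with $\rank P_k\ge\lfloor\rank R_1/K\rfloor$. Then the
test that rejects for $|T|>z_{\alpha/2}$ has limiting level $\alpha$. Its
power tends to one if $\gamma_n\to0$ and $\sqrt n|\gamma_n|\to\infty$. Under
Gaussian errors, if $\sqrt n\gamma_n\to0$, no test has limiting power above
its level.
\end{proposition}

\section{Discussion}\label{sec:discussion}

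Gaussian errors make projected residuals independent of predicted random
effects. Calibration needs less: the coefficient of each error must be
settled before that error is seen, and the total conditional covariance must
be fixed. Nested projections give the first property in every design.
Standardising forwards gives the second, also when the covariance within
units has to be estimated.

The results have limits. They concern a modified process on a finite grid and
do not calibrate the process ordered by the full-sample prediction. The
outcome depends on the partition, which should be fixed before the analysis.
Dependence along two crossed factors at once, outside the fitted span, is
excluded by (E2). With bounded groups we have shown the optimal rate in one
class of designs, and the best constant there remains open. The exponent
$1/4$ in the error bounds is not claimed to be sharp, and we have not studied
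small samples numerically.

\appendix
\section{Proofs}

We rescale so that $\sigma=1$. The constant $c$ may change from line to line.
Under (E1), direct expansion gives, for symmetric $A$,
\begin{equation}\label{eq:quad}
 \var(u\tp Au)\le\max(2,\kappa)\|A\|^2 .
\end{equation}
The probability that $N$ lies within distance $\epsilon$ of the boundary of a
convex set in $\R^J$ is at most $c_J\epsilon$ \citep{Ball93}. Hence, for any
random vectors $T$ and $T^0$,
\begin{equation}\label{eq:perturb}
 \Delta(T)\le\Delta(T^0)+c_J\epsilon+\Pr(\|T-T^0\|>\epsilon).
\end{equation}

\subsection{Normal approximation}
The next lemma is standard. We include the replacement argument, which
follows \citet{Bolt82}.

\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_m$ be martingale differences in $\R^J$ whose conditional
covariances $V_g$ sum to $I$ almost surely. With
$\beta=\sum_g\E\|\xi_g\|^3$, we have $\Delta(\sum_g\xi_g)\le c_J\beta^{1/4}$.
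\end{lemma}

\begin{proof}
Put $W_g=\sum_{l\le g}\xi_l$ and $\Sigma_g=I-\sum_{l\le g}V_l$. The matrix
$\Sigma_g$ is positive semidefinite and known at time $g-1$. Let $N,N'$ be
standard normal, independent of each other and of everything else. For a
bounded smooth $f$ with third derivatives bounded by $b$, put
$f_g=\E f(W_g+\Sigma_g^{1/2}N)$. Given the past at time $g-1$, the vector
$\Sigma_{g-1}^{1/2}N$ has the law of $\Sigma_g^{1/2}N+V_g^{1/2}N'$. Expand $f$
about $W_{g-1}+\Sigma_g^{1/2}N$. The first two conditional moments of $\xi_g$
and $V_g^{1/2}N'$ agree, and
$\E\|V_g^{1/2}N'\|^3\le3\E(\tr V_g)^{3/2}\le3\E\|\xi_g\|^3$. Thus
$|f_g-f_{g-1}|\le c_Jb\E\|\xi_g\|^3$, and summing gives
$|\E f(W_m)-\E f(N)|\le c_Jb\beta$.

By mollification, the indicator of a convex set lies between two such
functions with $b\le c_J\epsilon^{-3}$ that differ from it only within
distance $\epsilon$ of the boundary. So
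$\Delta(W_m)\le c_J(\beta\epsilon^{-3}+\epsilon)$. Take
$\epsilon=\beta^{1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:common}}
(i) Condition on the partition and the external randomisation. Extend $D_k$
to an $\mathcal F_k$-measurable orthonormal basis $O_k$ of the range of $P_k$,
and let $O_0$ be a fixed orthonormal basis for $P_0$. The range of $P_k$ is
orthogonal to all vectors supported outside $A_k$ and to the ranges of $P_l$,
$l<k$. For Gaussian errors, $P_ku$ is therefore independent of
$(u_{A_k^c},P_0u,\dots,P_{k-1}u)$. These variables determine $O_0,\dots,O_k$
and $O_l\tp u$ for $l<k$. Given them, $O_k\tp u$ is standard normal. Hence the
stacked vector $w=(O_k\tp u)_{k=0}^K$ is $N(0,I_r)$. Now $\|Ru\|=\|w\|$, and
$C\tp u$ consists of $J$ fixed orthonormal linear forms in $w$. Rotation
invariance gives the claim.

(ii) Apply Lemma~\ref{lem:mart} with single observations as units and
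$H_k=\omega_kD_k$. Then $T^0=C\tp u$ is a martingale with total conditional
covariance $C\tp C=I$. Since $\sum_i\|C_i\|^2=J$, we have
$\beta\le\kappa^{3/4}J\E\max_i\|C_i\|$, and Lemma~\ref{lem:clt} bounds
$\Delta(T^0)$. By \eqref{eq:quad}, $\E(\widetilde\sigma^2-1)^2\le c/r$. If
$|\widetilde\sigma^2-1|\le1/2$, then
$\|T-T^0\|\le\|T^0\|\,|\widetilde\sigma^2-1|$. As $\E\|T^0\|^2=J$, the
inequalities of Markov and Cauchy--Schwarz give
$\Pr(\|T-T^0\|>\epsilon)\le c/r+c/(\epsilon\sqrt r)$. Use \eqref{eq:perturb}
with $\epsilon=r^{-1/4}$.

The bound on $\Delta(C\tp u)$ did not use $H_0$. Under an alternative it holds
given $\delta$, and $\widetilde\sigma$ differs from $\|Ru\|/\sqrt r$ by at
most $\|\delta\|/\sqrt r$. Since $\max_i\|C_i\|\le\sqrt J$, this also proves
\eqref{eq:drift}.

(iii) The random frames are part of the external randomisation, so the
proofs above apply. If $\rank P_k=s_k$, row $i$ of a uniform frame has fourth
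moment $P_{k,ii}^2J(J+2)/\{s_k(s_k+2)\}$. These moments sum to at most
$J(J+2)/s$. The longest row of the frame finally used thus has mean at most
$\tau+\{J(J+2)/s\}^{1/4}$. It remains to note that
$\sum_k\omega_k\le\sqrt K$. \qed

\subsection{Proof of Theorem~\ref{thm:units}}
The matrix $[D_1,\dots,D_K]$ has orthonormal columns. By (E2), the eigenvalues
of $G$ lie in $[1/\kappa,\sqrt\kappa]$. The maps in \eqref{eq:Lambda} are
smooth on the positive definite matrices. They are therefore bounded and
Lipschitz on the compact convex set of symmetric matrices with eigenvalues in
$[1/(2\kappa),2\kappa]$.

\emph{Step 1: known covariance.} Put $\Lambda_k=\Lambda_k(G)$ and
$H=\sum_kD_k\Lambda_k$. The matrix $\Lambda_k$ uses only blocks of $G$ with
indices at most $k$, so it is $\mathcal F_k$-measurable. By
\eqref{eq:Lambda},
\[
 G_{kk}^{1/2}\Lambda_k+G_{kk}^{-1/2}\Psi_k
 =(\omega_k^2I+\Psi_k\tp G_{kk}^{-1}\Psi_k)^{1/2}.
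\]
Multiplying each side on the left by its transpose gives
\[
 \Lambda_k\tp G_{kk}\Lambda_k+\Lambda_k\tp\Psi_k+\Psi_k\tp\Lambda_k
 =\omega_k^2I .
\]
The sum over $k$ reads $H\tp\Omega H=I$. By Lemma~\ref{lem:mart},
$T^0=\sum_k\Lambda_k\tp S_k=H\tp u$ satisfies the hypothesis of
Lemma~\ref{lem:clt}. Minkowski's inequality and (E2) bound the conditional
third moment of $\|H_g\tp u_g\|$ by $\kappa^{3/4}\|H_g\|^3$.

For an orthogonal projection, the block of rows $g$ and the diagonal block
$gg$ have the same column space. Since $D_k=R_kD_k=RD_k$, it follows that
\begin{equation}\label{eq:range}
 R_{k,gg}R_{k,gg}^+D_{k,g}=D_{k,g},\qquad Q_gD_{k,g}=D_{k,g}.
\end{equation}
In particular $\|D_{k,g}\|\le\min(\sqrt J,\upsilon_k)$. As $\|H\|$ is bounded,
$\beta\le c\eta$ and $\Delta(T^0)\le c\eta^{1/4}$.

\emph{Step 2: the estimate.} Fix $l\le k$ and condition on $\mathcal F_k$. The
errors in $A_k$ keep their law. Let $b$ be a column of $D_l$ and $d$ a column
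of $D_k$, and put $a_g=R_{k,gg}^+d_g$. The corresponding entry of
\eqref{eq:Ghat} equals
\[
 w\tp R_ku+\sum_{g,g'\subseteq A_k}(b_g\tp u_g)(x_{g'g}\tp u_{g'}),
 \qquad w_g=a_g\,b_g\tp(\mu-v_k)_g,\quad x_{g'g}=R_{k,g'g}\,a_g ,
\]
with $w=0$ outside $A_k$. By \eqref{eq:range}, $\|w\|\le\upsilon_kM_k$. The
first term is thus centred, with standard deviation at most
$c\upsilon_kM_k$. The double sum has mean
$\sum_gb_g\tp\Omega_{gg}R_{k,gg}a_g=b\tp\Omega d$, again by \eqref{eq:range}.
Its diagonal terms are independent. Its other terms are centred and are
uncorrelated for different unordered pairs $\{g,g'\}$. Each term has second
moment at most $\kappa\|b_g\|^2\|x_{g'g}\|^2$, and
$\sum_{g'}\|x_{g'g}\|^2\le\|a_g\|^2\le\upsilon_k^2$. So the double sum has
standard deviation at most $c\upsilon_k$. Consequently
\[
 \E\min\{1,\|\widehat G-G\|\}\le c\eta .
\]

\emph{Step 3: replacement.} We may assume $\eta^{1/2}\le1/(2\kappa)$, since
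otherwise (i) is trivial. Outside an event of probability at most
$c\eta^{1/2}$ we have $\|\widehat G-G\|\le\eta^{1/2}$, and then
$\|T^{\rm u}-T^0\|\le c\eta^{1/2}\sum_k\|S_k\|$. Also
$\E\|S_k\|^2\le J\sqrt\kappa$. Apply \eqref{eq:perturb} with
$\epsilon=\eta^{1/4}$. This proves (i).

For (ii), note that (E1) implies (E2) with $\max(\kappa,3)$ in place of
$\kappa$, and that $G=I$. In Step 2 the departure adds at most $\|\delta\|$ to
$M_k$. It also adds the term $\sum_gb_g\tp(y-v_k)_g\,a_g\tp(R_k\delta)_g$. By
the Cauchy--Schwarz inequality, the conditional mean of its absolute value is
at most $c\upsilon_k\|\delta\|(1+M_k+\|\delta\|)$. Hence $\widehat G\to_pI$
and $\Lambda_k(\widehat G)\to_p\Lambda_k(I)=\omega_kI$. Since $S_k=O_p(1)$ and
$\widetilde\sigma\to_p1$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:volume}}
\begin{lemma}\label{lem:volume}
Let $0\le i<i'<r$. Let $a$ and $b$ be bounded vectors determined by $y$, the
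external randomisation and the first $i$ sampling steps. Then
\[
 \E\Bigl(a\tp R^{(i')}b-\frac{r-i'}{r-i}\,a\tp R^{(i)}b\Bigr)^2
 \le\E\Bigl\{\|b\|^2\max_{i<l\le i'}(q_l\tp a)^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Condition on the variables that determine $a$ and $b$; the later steps keep
their law. Put $Y_l=a\tp R^{(l)}b/(r-l)$ and $\xi_l=(q_l\tp a)(q_l\tp b)$.
Then $Y_l-Y_{l-1}=(Y_{l-1}-\xi_l)/(r-l)$. By \eqref{eq:iso}, $Y_{l-1}$ is the
conditional mean of $\xi_l$, so $(Y_l)$ is a martingale. As $r-i'\le r-l$ for
$l\le i'$, the second moment of $(r-i')(Y_{i'}-Y_i)$ is at most
$\E\sum_l\xi_l^2$. The $q_l$ are orthonormal, so
$\sum_l(q_l\tp b)^2\le\|b\|^2$.
\end{proof}

(i) Set $E_k=0$ on the event that the rank condition fails, and put
$\pi_k=1/(K+1-k)$. For $k<K$ apply Lemma~\ref{lem:volume} between $i_k$ and
$i_{k+1}$. Take for $a$ a column of $E_k$, and for $b$ a column of $E_k$ or
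$\delta$. Bounded convergence gives
\[
 E_k\tp P_kE_k=\pi_kI+o_p(1),\qquad E_k\tp P_k\delta=\pi_k\theta_k+o_p(1).
\]
For $k=K$ the same relations hold because $P_K=R_K$. Gram--Schmidt is
unchanged by right multiplication with an upper triangular matrix of positive
diagonal. Since $P_kF_k=P_kR_kF_k$, we get
$D_k=\GS(P_kE_k)=\pi_k^{-1/2}P_kE_k+o_p(1)$ with probability tending to one.
Thus $D_k\tp\delta=\pi_k^{1/2}\theta_k+o_p(1)$, which proves (i).

(ii) Apply Lemma~\ref{lem:volume} between $0$ and each $i_k$, $k\le K$, and
take differences, using $R_{K+1}=0$. This gives
\[
 (E^0)\tp P_kE^0=\frac{I}{K+1}+o_p(1),\qquad
 (E^0)\tp P_k\delta=\frac{(E^0)\tp\delta}{K+1}+o_p(1).
\]
Write $RF^0=E^0U$, where $U$ is upper triangular with positive diagonal and
$\|U^{-1}\|\op\le(c_0n)^{-1/2}$. Then $P_kF_kU^{-1}=P_kE^0+o_p(1)$. Hence
$D_k=(K+1)^{1/2}P_kE^0+o_p(1)$ and
$D_k\tp\delta=(K+1)^{-1/2}(E^0)\tp\delta+o_p(1)$. Sum with the weights
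$K^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:omitted}}
We use the matrix Chernoff bound \citep[Theorem~1.1]{Tropp12} in the following
form. Suppose that independent positive semidefinite $q\times q$ matrices have
operator norm at most $h$ and that their means sum to $\rho I$. For
$0<\epsilon<1$, their sum differs from $\rho I$ by more than $\epsilon\rho$ in
operator norm with probability at most $2q\exp\{-\epsilon^2\rho/(3h)\}$.

(i) Let $U=[U_0,U_1]$ have orthonormal columns, with $\col U_0=L$ and
$\col U_1=\col\Gamma$, and write $\Gamma=U_1\Xi U_1\tp$. Let $I_B$ be the
diagonal indicator matrix of $B$. Since $h\log n\to0$, the Chernoff bound
gives $U\tp I_{B_k}U=I/(K+1)+o_p(1)$ in operator norm. Condition on partitions
for which these errors are below a deterministic null sequence; they have
probability tending to one. For a nonempty union $B$ of parts, $U_1\tp R_BU_1$
is a Schur complement in $U\tp I_BU$. With $\rho_k=k/(K+1)$ it follows that,
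in operator norm,
\[
 V_k=U_1\tp R_{A_k^c}U_1=\rho_kI+o(1),\qquad
 W_k=U_1\tp P_kU_1=I/(K+1)+o(1).
\]

Put $\zeta=U_1\tp\delta\sim N(0,\Xi)$ and $e=U_1\tp R_{A_k^c}u$. The vector
$e$ has covariance $V_k$, and $F_k=U_1\Xi(V_k\zeta+e)$. The variable
$\|\Xi e\|^2$ has mean $\tr(\Xi V_k\Xi)\to2\vartheta^2\rho_k$. By
\eqref{eq:quad}, its variance is at most $c\|\Xi\|\op^2\|\Xi\|^2\to0$. Also
$\E\|\Xi V_k\zeta\|^2\le\|\Xi\|\op\|\Xi\|^2\to0$. Under the null and the
alternative alike,
\[
 \|P_kF_k\|^2\to_p2\vartheta^2\rho_k/(K+1).
\]
Next, $F_k\tp P_k\delta=\zeta\tp V_k\Xi W_k\zeta+e\tp\Xi W_k\zeta$. The first
term has mean $\tr(V_k\Xi W_k\Xi)\to2\vartheta^2\rho_k/(K+1)$ and variance at
most $2\|\Xi\|\op^2\|\Xi\|^2$. The second is centred, with variance at most
$\|\Xi\|\op\|\Xi\|^2$. Therefore $D_k\tp\delta\to_p\vartheta\sqrt{2k}/(K+1)$,
and the weights in \eqref{eq:slope} give $\theta\to_p\vartheta\sqrt{K/(K+1)}$.

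It remains to check the conditions of \eqref{eq:drift}. For $f\in\col U$ and a
nonempty union $B$ of parts, $R_Bf=I_Bf'$ for some $f'\in\col U$. On the
conditioning event $\|f'\|\le c\|I_Bf'\|\le c\|f\|$, so every entry of $R_Bf$
is at most $c\sqrt h\|f\|$ in absolute value. Since
$\|F_k\|\le c\|P_kF_k\|$, we obtain $\max_i|C_i|=O_p(\sqrt h)$. Finally
$r\ge n(1-h)$ and $\E\|\delta\|^2=\tr\Gamma\le\sqrt n\|\Gamma\|=o(r)$.

(ii) Let $\lambda_j$ be the eigenvalues of $\Gamma$. Under the null, the log
likelihood ratio of $N(\mu,I+\Gamma)$ to $N(\mu,I)$ is
\[
 \tfrac12\sum_j\bigl\{\lambda_j(1+\lambda_j)^{-1}N_j^2-\log(1+\lambda_j)\bigr\},
\]
with independent standard normal $N_j$. As $\max_j\lambda_j\to0$ and
$\sum_j\lambda_j^2\to2\vartheta^2$, it tends in law to
$N(-\vartheta^2/2,\vartheta^2)$. The Neyman--Pearson lemma and Le Cam's third
lemma give the bound.

(iii) Condition on $A$. Index blocks by $1$ for $A$ and by $2$ for $A^c$.
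Given the responses outside $A$, the vector $(\delta+u)_1$ is Gaussian, with
covariance between $I$ and $(1+\|\Gamma\|\op)I$. Its mean is
$x=\Gamma_{12}(I+\Gamma_{22})^{-1}(\delta+u)_2$. The vector $x$ is centred
Gaussian with covariance at most $\Gamma_{12}\Gamma_{21}$, so
$\|x\|^2\le\|\Gamma_{12}\|^2+o_p(1)$. With
$\Sigma=\operatorname{diag}(I,-I)$, both $\Gamma$ and $\Sigma\Gamma\Sigma$ are
positive semidefinite. Thus
$0\le\tr(\Gamma\Sigma\Gamma\Sigma)=\|\Gamma\|^2-4\|\Gamma_{12}\|^2$. The
conditional law of $d\tp y$ is therefore normal, with variance $1+o(1)$ and
mean at most $\vartheta/\sqrt2+o_p(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}
Here expectations include the random effects. The intercept $\beta_0$ changes
the weights by a vector in $L$, so we take $\beta_0=0$. Since
$\rank R_1\ge n-2m$, each $\rank P_k$ is of order $n$. Fix $k$. For an
observation $e=(s,i)$ in $A_k$, put $z_e=a_sb_i$ and let $f_e$ be its weight
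computed with $\gamma_n=0$. Set both vectors to zero outside $A_k$.

As $e$ is unrevealed, $\bar y_s$ and $\bar y_i$ involve disjoint sets of
effects and errors. So $f_e$ is centred with bounded fourth moment, as is
$z_e$. For $e'=(s',i')$ in $A_k$, only two products in the expansion of $f_e$
can contribute to $\E f_ez_{e'}$. One is $a_sb_i$. The other is
$b_{i'}a_{s'}$, which occurs only if $(s,i')$ and $(s',i)$ are both revealed.
Two subjects would then share two items. Hence
\[
 \E f_ez_{e'}=\var(a_s)\var(b_i)\,1\{e=e'\}.
\]

The pairs $(f_e,z_e)$ have a dependency graph of bounded degree. The
covariance of $f_{e_1}z_{e_2}$ and $f_{e_3}z_{e_4}$ vanishes if one of the
four indices is isolated from the other three, or if $\{e_1,e_2\}$ is not
linked to $\{e_3,e_4\}$. In every other case $(e_3,e_4)$ is, coordinate by
coordinate, within graph distance three of $(e_1,e_2)$ or of $(e_2,e_1)$. Thus
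$\var(f\tp P_kz)\le c\|P_k\|^2\le cn$, and
\begin{equation}\label{eq:signal}
 f\tp P_kz=\var(a_s)\var(b_i)\rank P_k+O_p(\sqrt n).
\end{equation}
Likewise, a product of four entries of $f$ has mean zero unless its indices
form two pairs at bounded distance. This gives $\E(P_kf)_j^4\le cP_{k,jj}^2$
and $\max_j|(P_kf)_j|=O_p(n^{1/4})$. By \eqref{eq:signal} and
$\|z\|=O_p(\sqrt n)$, we have $\|P_kf\|^{-1}=O_p(n^{-1/2})$. So
$\max_j|C_j|\to_p0$ under the null. Theorem~\ref{thm:common}(ii), applied
given the effects and then averaged, gives the level.

Under the alternative, the weights on $A_k$ differ from $f$ by
$O_p(|\gamma_n|\sqrt n)$ in norm. Hence \eqref{eq:signal} holds for $F_k$ with
remainder $o_p(n)$, while $\|P_kF_k\|=O_p(\sqrt n)$. It follows that
$\operatorname{sign}(\gamma_n)D_k\tp\delta\to_p\infty$ for every $k$. Moreover
$C\tp u=O_p(1)$ by Lemma~\ref{lem:mart}, and $\widetilde\sigma\to_p1$ because
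$\|\delta\|^2/r=O_p(\gamma_n^2)$. Thus $|T|\to_p\infty$.

Finally, under Gaussian errors the Kullback--Leibler divergence between the
two joint laws of effects and responses is
$\E\|\delta\|^2/2=O(n\gamma_n^2)$. Pinsker's inequality gives the last
claim. \qed

\end{document}
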